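# Multitask Metric Learning: Stability and Optimal Rates beyond the Frobenius Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multitask metric learning (mtML) with $T$ tasks and $n$ examples per task, where each metric is the sum of a shared matrix $H_0$ and a task-specific matrix $H_t$. Wang et al. (2019) bounded the stability and the generalization error of this model under a squared Frobenius penalty. We extend their stability theorem to a smaller penalty $\Phi(H)\asymp\operatorname{tr}(H\log(I+H))$. For the hinge loss, this gives sharper generalization bounds and a convex estimator with dimension-free excess risk of order
$$\sqrt{\frac{\Phi(H_0)}{nT}}+\sqrt{\frac{\frac1T\sum_{t\ge1}\Phi(H_t)}{n}}.$$
A lower bound for prescribed spectra shows that this rate is minimax optimal, including the logarithm. For a rank-one metric of norm $\mu$, the sample complexity falls from $\mu^2$ to $\mu\log\mu$. We prove that no tuning of the Frobenius formulation achieves this.

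## 1 Introduction

Metric learning looks for a positive semidefinite matrix $M$ under which the squared distance $d_M^2(x,x')=(x-x')^\top M(x-x')$ is small for similar examples and large for dissimilar ones. When several related metrics are needed, a standard approach lets them share an additive component [17].

Wang, Zhang, Liu, Shen and Pineau [22] analyzed this approach under Frobenius regularization. Their main theorem gives a uniform stability coefficient of order $\frac1{\lambda_0Tn}+\frac1{\lambda n}$, and their generalization bound grows linearly with the Frobenius norm of the metric. The passage from stability to generalization has since been sharpened [3, 12, 15, 16]. The resulting sample complexities for mtML remain quadratic in the Frobenius norm. This is costly when the classes differ along directions of small variation, because a good metric then has large eigenvalues.

Our first contribution concerns **how much regularization mtML needs**. We prove a stability theorem for a family of entropic penalties whose largest member is the squared Frobenius norm. The coefficient is the same throughout the family, once each pair is weighted by its learned distance. For the hinge loss, the loss itself controls these weights.

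The second contribution is a pair of high-probability generalization bounds. One holds for each individual task and replaces the Frobenius norm by the square root of the operator norm, when the training loss is bounded. The other holds for all matrices simultaneously, so it also covers the estimators of [22].

The third contribution concerns **whether any method can do better**. We prove a matching minimax lower bound. We also show that the Frobenius estimator needs quadratically many examples, so refining its analysis cannot give our rate.

## 2 Multitask Metric Learning

Task $t\in\{1,\dots,T\}$ has a sample $\mathcal S_t$ of $n\ge2$ independent examples $z=(x,y)$ from $\mathcal D_t$. The samples are independent, and $\|x-x'\|\le R$ for all inputs. For a symmetric loss $\ell$, let
$$\mathcal L_{\mathcal S_t}(M)=\binom n2^{-1}\sum_{i<k}\ell(M,z_i^t,z_k^t),\qquad \mathcal L_{\mathcal D_t}(M)=\mathbb E_{z,z'\sim\mathcal D_t}\,\ell(M,z,z').$$
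For a tuple $\mathbf H=(H_0,\dots,H_T)$ of positive semidefinite matrices, put $M_t=H_0+H_t$. We write $\mathcal L_{\mathcal S}(\mathbf H)$ and $\mathcal L_{\mathcal D}(\mathbf H)$ for the averages over $t$ of $\mathcal L_{\mathcal S_t}(M_t)$ and $\mathcal L_{\mathcal D_t}(M_t)$.

Let $\varphi(u)=(1+u)\log(1+u)-u$ and define
$$\Phi_s(H)=2s^2\operatorname{tr}\varphi(H/s)\quad(0<s<\infty),\qquad \Phi_\infty(H)=\|H\|_{\mathsf F}^2.$$
For $\lambda_0,\lambda>0$ we study
$$\widehat{\mathbf H}=\arg\min_{H_0,\dots,H_T\succeq0}\ \mathcal L_{\mathcal S}(\mathbf H)+\mathcal R(\mathbf H),\qquad \mathcal R(\mathbf H)=\lambda_0\Phi_s(H_0)+\frac\lambda T\sum_{t=1}^T\Phi_s(H_t).\tag{1}$$
For a nonnegative convex loss, the objective is strictly convex and coercive, so the minimizer is unique. The case $s=\infty$ is the formulation of [22]. The penalty $\Phi:=\Phi_1$ satisfies
$$\operatorname{tr}(H\log(I+H))\le\Phi(H)\le\min\big\{\|H\|_{\mathsf F}^2,\ 2\operatorname{tr}(H\log(I+H))\big\}.\tag{2}$$

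Our main example is the hinge loss, which equals $[d_M^2-a]_+$ if $y=y'$ and $[b-d_M^2]_+$ otherwise. After rescaling we may take $R=1$ and $a,b\in[0,1]$. We call this normalization, with $s=1$, the *hinge setting*. The letters $C,c$ and the symbol $\lesssim$ refer to positive universal constants.

## 3 Theory

We begin with two definitions. All proofs are in the supplementary materials.

**Definition 1 ($\sigma$-admissibility).** *A loss is $\sigma$-admissible if $\ell(M,z,z')=g_{z,z'}(d_M^2(x,x'))$, where $g_{z,z'}$ is nonnegative, convex and $\sigma$-Lipschitz on $[0,\infty)$. Fix $\tau_{z,z'}\in[0,\infty]$ such that $g_{z,z'}$ is constant beyond $\tau_{z,z'}$. The active distance is $q(M,z,z')=\min\{d_M^2(x,x'),\tau_{z,z'}\}$.*

This is the condition of [22] with convexity made explicit. The choice $\tau=\infty$ is always allowed. In the hinge setting we take $\tau=\infty$ for similar pairs and $\tau=b$ for dissimilar pairs. Then $\sigma=1$ and $q\le1+\ell$.

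**Definition 2 (Weighted stability).** *Replace one example of some task $j$, and let $M_t,M_t'$ be the outputs before and after the replacement. Put*
$$w_t(z,z')=1+\frac{q(M_t,z,z')+q(M_t',z,z')}{2sR^2}.$$
*Let $\bar w$ be the average of $w_j$ over the $2(n-1)$ training pairs that contain the removed or the inserted example. The algorithm is $(\gamma,s)$-stable if, for every such replacement, every task $t$ and all $z,z'$,*
$$|\ell(M_t,z,z')-\ell(M_t',z,z')|\le\gamma\sqrt{w_t(z,z')\,\bar w}.$$

For $s=\infty$ all weights equal one, and this is uniform stability. For the hinge loss, the weights cost little in expectation.

**Lemma 1.** *In the hinge setting, consider an algorithm that has bounded outputs and ignores the order of the examples within each task. If it is $(2\beta,1)$-stable with $\beta\le1/8$, then for every task $j$,*
$$\big|\mathbb E[\mathcal L_{\mathcal D_j}(M_j)-\mathcal L_{\mathcal S_j}(M_j)]\big|\le8\beta\big(2+\mathbb E\mathcal L_{\mathcal S_j}(M_j)\big).$$

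**Theorem 1.** *For every $\sigma$-admissible loss and every $s\in(0,\infty]$, the algorithm (1) is $(2\beta,s)$-stable, where*
$$\beta=\frac{\sigma^2R^4}{\lambda_0Tn}+\frac{\sigma^2R^4}{\lambda n}.$$

**Remark 1.** The case $s=\infty$ is Theorem 1 of [22], up to a factor 2 that arises because an example belongs to a fraction $2/n$ of all pairs. Lowering $s$ leaves $\beta$ unchanged, while the penalty on a large eigenvalue $\mu$ falls from $\mu^2$ to about $2s\mu\log(\mu/s)$.

From now on we work in the hinge setting, and $\beta$ denotes the quantity in Theorem 1. The next theorem bounds the generalization gap of an individual task.

**Theorem 2.** *Fix a task $j$ and $\delta\in(0,1)$. For the solution of (1), put*
$$\widehat B=1+\|\widehat M_j\|_{\rm op},\qquad \widehat V=1+\mathcal L_{\mathcal S_j}(\widehat M_j),\qquad \hat p=\log\frac{e\log(e\widehat B)}{\delta}.$$
*With probability at least $1-\delta$, if $\beta\hat p\le c$ then*
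$$\big|\mathcal L_{\mathcal D_j}(\widehat M_j)-\mathcal L_{\mathcal S_j}(\widehat M_j)\big|\lesssim\beta\widehat V\hat p+\sqrt{\frac{\widehat V\widehat B\hat p}{n}}+\frac{\widehat B\hat p}{n}.$$

**Remark 2.** At fixed confidence, Corollary 1 of [22] has order $\beta\sqrt n+(1+\mathcal M_j)/\sqrt n$, where $\mathcal M_j$ bounds the Frobenius norm of the learned metric. For bounded training loss, the leading terms of Theorem 2 are $\beta+\sqrt{\widehat B/n}$, up to an iterated logarithm. Comparison with $\mathbf H=0$ shows that the training loss of (1), averaged over tasks, is always at most one.

**Theorem 3.** *With probability at least $1-\delta$, simultaneously for all $H_0,\dots,H_T\succeq0$,*
$$|\mathcal L_{\mathcal D}(\mathbf H)-\mathcal L_{\mathcal S}(\mathbf H)|\lesssim\sqrt{\big(1+\min\{\mathcal L_{\mathcal S}(\mathbf H),\mathcal L_{\mathcal D}(\mathbf H)\}\big)\Gamma}+\Gamma,$$
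*where*
$$\Gamma=\frac1{nT}\Big[\sum_{t=0}^T\Phi(H_t)+\big(1+\max_t\|M_t\|_{\rm op}\big)\log\frac e\delta\Big].$$

**Remark 3.** Theorem 3 does not depend on how the matrices were obtained. It therefore controls the pairwise hinge risk of both the Frobenius estimator and the boosting algorithm of [22]. With $T=1$ and $H_1=0$, it applies to any one task.

These results give the following excess risk bounds.

**Corollary 1.** *If $\beta\le1/8$, then*
$$\mathbb E\mathcal L_{\mathcal D}(\widehat{\mathbf H})\le\inf_{\mathbf H}\{\mathcal L_{\mathcal D}(\mathbf H)+\mathcal R(\mathbf H)\}+24\beta.\tag{3}$$
*In particular, let $K_0,K_1>0$ and set*
$$\rho=\sqrt{\frac{K_0}{nT}}+\sqrt{\frac{K_1}{n}},\qquad\lambda_0=\sqrt{\frac{24}{K_0nT}},\qquad\lambda=\sqrt{\frac{24}{K_1n}}.$$
*If $\rho\le1/2$, then every $\mathbf H^*$ with $\Phi(H_0^*)\le K_0$ and $\frac1T\sum_{t\ge1}\Phi(H_t^*)\le K_1$ satisfies*
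$$\mathbb E\mathcal L_{\mathcal D}(\widehat{\mathbf H})-\mathcal L_{\mathcal D}(\mathbf H^*)\le10\rho.\tag{4}$$
*If $K_0\ge1$ and $\rho\sqrt{\log(e/\delta)}\le1$, multiplying both parameters by $\sqrt{\log(e/\delta)}$ gives excess risk at most $C\rho\sqrt{\log(e/\delta)}$ with probability at least $1-\delta$.*

**Remark 4.** The uniform stability theorem of [22] yields the analogue of (4) with $\|H_t^*\|_{\mathsf F}^2$ in place of $\Phi(H_t^*)$. By (2), our rate is never of larger order. If $\rho>1/2$, the zero metric already has excess risk at most one.

## 4 Optimality

In this section $a=0$ and $b=1$. We first show that $\Phi$ assigns the correct cost to eigenvalues of every size.

**Theorem 4.** *Let $G_0,G_1\succeq0$ have ranks at most $nT$ and $n$, respectively. There is a dimension in which the following holds. For every algorithm returning matrices $\widehat M_1,\dots,\widehat M_T\succeq0$, there are two-class tasks with $\|x\|\le1/2$ and a tuple $\mathbf H^*$ such that:*

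1. *The nonzero eigenvalues of $H_0^*$ are those of $G_0$, together with one eigenvalue equal to $64$.*
2. *For $t\ge1$, the nonzero eigenvalues of $H_t^*$ are those of $G_1$, and $M_t^*$ minimizes $\mathcal L_{\mathcal D_t}$.*
3. *The excess risk satisfies*
$$\mathbb E\,\frac1T\sum_{t=1}^T\mathcal L_{\mathcal D_t}(\widehat M_t)-\mathcal L_{\mathcal D}(\mathbf H^*)\ge c\min\Big\{1,\sqrt{\frac{\Phi(G_0)}{nT}}+\sqrt{\frac{\Phi(G_1)}{n}}\Big\}.$$

**Remark 5.** The extra eigenvalue adds a constant to $\Phi(H_0^*)$. Thus, for all such spectra with $\Phi(G_0)\ge1$, Corollary 1 and Theorem 4 determine the dimension-free minimax excess risk up to a universal constant.

### 4.1 Low-Rank Metrics

Suppose each task has its own rank-one comparator of norm $\mu$. By Corollary 1, $n=O(\mu\log\mu)$ examples suffice for any fixed excess risk. If the comparator is shared, $nT=O(\mu\log\mu)$ suffices. Both the Frobenius penalty and uniform stability rule out these guarantees.

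**Theorem 5.** *Let $\mu\ge12$.*

*(i) If $n\le\mu^2/4096$, there are tasks and a tuple $\mathbf H^*$, with $H_0^*=0$ and each $H_t^*$ of rank one and norm $\mu$, with the following property. With probability at least $0.9$, for all $\lambda_0,\lambda>0$ simultaneously, the solution of (1) with $s=\infty$ has risk at least $\mathcal L_{\mathcal D}(\mathbf H^*)+1/4$. If $nT\le\mu^2/4096$, the same holds for identical tasks, with $H_0^*$ of rank one and norm $\mu$ and $H_t^*=0$ for $t\ge1$.*

*(ii) Let $T=1$ and let the inputs lie in $[0,1]$. Suppose a deterministic algorithm satisfies $\mathbb E\mathcal L_{\mathcal D}(\widehat M)\le\min_{0\le M\le\mu}\mathcal L_{\mathcal D}(M)+1/4$ for every two-class distribution. Then its uniform stability coefficient is at least $\mu^2/(24n)$.*

**Remark 6.** Part (i) covers data-dependent tuning, including cross-validation. Part (ii) explains why Definition 2 needs weights.

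## 5 Related Work

The additive model comes from [17]. The closest work is its stability analysis in [22], whose performance gap was developed further in [23]. The von Neumann divergence was used to couple metrics across tasks in [25].

Our proof of Theorem 1 follows the optimality argument of [2], which was adapted to metric learning in [10]. Building on [3], Lei et al. [12] obtained pairwise bounds whose stability term has order $\gamma\log n$. Nguyen-Cung and Nguyen [15, 16] removed the logarithm from the underlying moment inequality. These bounds start from a worst-case stability coefficient, to which Theorem 5(ii) applies. Stability estimates that scale with the loss are known for smooth losses [12, 18]. Here the loss is nonsmooth, and the scaling comes from the regularizer. Other analyses of single-task metric learning give bounds in terms of matrix norms, dimension or rank [4, 9, 21].

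Entropic matrix regularization is well established in online learning [8, 20, 24] and density matrix estimation [11]. The contrast between linear and quadratic complexity also has an online precedent. For similarity prediction on graphs, Gentile et al. [6] give a Matrix Winnow mistake bound that is linear in the cut size, with a logarithmic factor in the number of vertices, and a Perceptron bound that is quadratic. Our penalty is a close relative of the spectral hypentropy of [7], which also interpolates between Euclidean and entropic geometry. What we add is dimension-free multitask stability and the exact statistical rate.

The proofs use the Golden–Thompson argument of [1], Hoeffding's representation of U-statistics as in [5], and localization around a population minimizer as in [19].

## 6 Conclusions

For additive mtML with the pairwise hinge loss, the statistical cost of a matrix is $\operatorname{tr}(H\log(I+H))$, up to constants. The cost of the shared matrix is spread over $nT$ examples, and a convex program attains the resulting rate. Our analysis uses all pairs within each task. Constraints selected by nearest neighbors, and boosting algorithms for (1), are left for future work.

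# Supplementary Materials

## A Stability

Let $D_s(H,H')=\Phi_s(H)-\Phi_s(H')-\langle\nabla\Phi_s(H'),H-H'\rangle$, and write $D=D_1$. Suppose $F=f+T\mathcal R$ with $f$ convex, and $\mathbf H'$ minimizes $F$ on a convex set. First-order optimality gives, for all $\mathbf H$ in that set,
$$F(\mathbf H)-F(\mathbf H')\ge\lambda_0T\,D_s(H_0,H_0')+\lambda\sum_{t\ge1}D_s(H_t,H_t').\tag{5}$$
Define
$$r(H,H')=2s\big\|(I+H/s)^{1/2}-(I+H'/s)^{1/2}\big\|_{\mathsf F},$$
with $r(H,H')=\|H-H'\|_{\mathsf F}$ when $s=\infty$.

**Lemma 2.** *For $H,H'\succeq0$,*
$$D_s(H,H')\ge\tfrac12r(H,H')^2,\qquad D_s(H,H')+D_s(H',H)\ge2r(H,H')^2.\tag{6}$$
*For any two tuples, with $r_t=r(H_t,H_t')$ and $w_t$ as in Definition 2,*
$$|\ell(M_t,z,z')-\ell(M_t',z,z')|\le\sigma R^2(r_0+r_t)\sqrt{w_t(z,z')}.\tag{7}$$

*Proof.* The case $s=\infty$ is immediate. Otherwise, let $A=I+H/s$ and $A'=I+H'/s$ have orthonormal eigenpairs $(\alpha_i,e_i)$ and $(\alpha_k',e_k')$. Then
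$$D_s(H,H')=2s^2\operatorname{tr}(A\log A-A\log A'-A+A')=2s^2\sum_{i,k}\langle e_i,e_k'\rangle^2\Big(\alpha_i\log\frac{\alpha_i}{\alpha_k'}-\alpha_i+\alpha_k'\Big),$$
while $r(H,H')^2=4s^2\sum_{i,k}\langle e_i,e_k'\rangle^2(\sqrt{\alpha_i}-\sqrt{\alpha_k'})^2$. So (6) follows from the scalar inequalities
$$\alpha\log\frac\alpha{\alpha'}-\alpha+\alpha'\ge(\sqrt\alpha-\sqrt{\alpha'})^2,\qquad(\alpha-\alpha')\log\frac\alpha{\alpha'}\ge4(\sqrt\alpha-\sqrt{\alpha'})^2.$$
The first is $\log x\ge2(1-x^{-1/2})$. The second is Cauchy–Schwarz applied to $\int_{\alpha'}^\alpha x^{-1/2}dx$.

For $v=x-x'$, factoring a difference of squares gives
$$|v^\top(H-H')v|=s\big|\|A^{1/2}v\|^2-\|A'^{1/2}v\|^2\big|\le R^2r(H,H')\sqrt{1+\frac{v^\top(H+H')v}{2sR^2}}.$$
Apply this to the shared and the task-specific components. Since both are positive semidefinite, the numbers $u=v^\top M_tv$ and $u'=v^\top M_t'v$ satisfy
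$$\frac{|u-u'|}{\sqrt{1+(u+u')/(2sR^2)}}\le R^2(r_0+r_t).$$
For $u'\ge u$, the left side is nondecreasing in $u'$. Truncating both numbers at $\tau_{z,z'}$ therefore preserves the inequality: it changes neither, lowers only the larger one, or makes them equal. Since $\ell=g_{z,z'}(q)$, we obtain (7). ∎

**Proof of Theorem 1.** Let $\mathbf H,\mathbf H'$ be the two solutions, and put
$$E=\lambda_0Tr_0^2+\lambda\sum_{t\ge1}r_t^2,\qquad\kappa=\frac1{\lambda_0T}+\frac1\lambda.$$
Cauchy–Schwarz gives $r_0+r_t\le\sqrt{\kappa E}$ for every $t\ge1$.

Apply (5) to $T$ times each of the two objectives, and add. All losses cancel except those of the $2(n-1)$ affected pairs, each of weight $\binom n2^{-1}$. By (6), (7) and Jensen's inequality,
$$2E\le\frac4n\sigma R^2\sqrt{\kappa E\,\bar w}.$$
Hence $r_0+r_t\le\sqrt{\kappa E}\le2\sigma R^2\kappa\sqrt{\bar w}/n$. Substituting in (7) proves the theorem. ∎

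**Proof of Lemma 1.** For $k=0,1,2$, let $L_k$ be the expected loss of $M_j$ on a pair made of $k$ fresh examples and $2-k$ distinct training examples of task $j$. By symmetry, $L_0=\mathbb E\mathcal L_{\mathcal S_j}(M_j)$ and $L_2=\mathbb E\mathcal L_{\mathcal D_j}(M_j)$. Put $W=2+\max_kL_k$.

Replace $z_1^j$ and then $z_2^j$ by independent copies, always evaluating on the original pair $(z_1^j,z_2^j)$. The expected loss moves from $L_0$ to $L_1$ to $L_2$. Since $q\le1+\ell$, each weight in either replacement has expectation at most $W$. Cauchy–Schwarz gives $|L_{k+1}-L_k|\le2\beta W$ for $k=0,1$.

It follows that $W\le2+L_0+4\beta W$, so $W\le2(2+L_0)$. Therefore $|L_2-L_0|\le8\beta(2+L_0)$. ∎

## B A Local Deviation Bound

We use two published inequalities. Below, the $\varepsilon_i$ are independent uniform signs.

*Contraction [14].* If $|f_i(h)-f_i(h')|\le|g_i(h)-g_i(h')|$ for all $i,h,h'$, then for any function $\psi$,
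$$\mathbb E\sup_h\Big[\psi(h)+\sum_i\varepsilon_if_i(h)\Big]\le\mathbb E\sup_h\Big[\psi(h)+\sum_i\varepsilon_ig_i(h)\Big].$$

*Talagrand's inequality [13].* Let the $\xi_i$ be independent, and let $Z=\sup_f|\sum_i(f(\xi_i)-\mathbb Ef(\xi_i))|$ over a countable class with $|f|\le U$ and $\sum_i\operatorname{Var}f(\xi_i)\le v$. Then $\Pr\{Z>2\mathbb EZ+C\sqrt{vx}+CUx\}\le e^{-x}$ for all $x>0$. Integrating the tail gives
$$\|Z\|_{L_p}\lesssim\mathbb EZ+\sqrt{vp}+Up\qquad(p\ge1).\tag{8}$$
By continuity, all our suprema can be taken over countable sets.

**Lemma 3.** *Let $\|v_i\|\le1$ for $i\le m$, let $H^\circ\succeq0$ and let $\theta>0$. Then*
$$\mathbb E\sup_{H\succeq0}\Big[\sum_i\big(\varepsilon_i-\tfrac\theta2\big)v_i^\top Hv_i-\frac{D(H,H^\circ)}{2\theta}\Big]\le\frac{\theta m}2,\tag{9}$$
$$\mathbb E\sup_{H\succeq0}\Big[\sum_i\varepsilon_i\min\{v_i^\top Hv_i,1\}-\frac{D(H,H^\circ)}{2\theta}\Big]\le\pi\theta m.\tag{10}$$

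*Proof.* Put $A=I+H$, $A^\circ=I+H^\circ$, $X_i=(\theta\varepsilon_i-\theta^2/2)v_iv_i^\top$ and $X=\sum_iX_i$. The spectral calculation in Lemma 2 shows that $\operatorname{tr}(A\log A-A\log A'-A+A')\ge0$ for every $A'\succ0$. Taking $A'=\exp(\log A^\circ+X)$ gives
$$\langle X,H\rangle-\tfrac12D(H,H^\circ)\le\operatorname{tr}\exp(\log A^\circ+X)-\operatorname{tr}A^\circ-\operatorname{tr}X.$$
We have $\mathbb Ee^{X_i}\preceq I$, because $\cosh(\theta\|v_i\|^2)\le e^{\theta^2\|v_i\|^2/2}$. Apply the Golden–Thompson inequality $\operatorname{tr}e^{Y+X_i}\le\operatorname{tr}(e^Ye^{X_i})$ and average over one sign at a time. This yields $\mathbb E\operatorname{tr}\exp(\log A^\circ+X)\le\operatorname{tr}A^\circ$. Since $-\mathbb E\operatorname{tr}X\le\theta^2m/2$, division by $\theta$ proves (9).

For (10), put $Q=A^{1/2}$ and $Q^\circ=(A^\circ)^{1/2}$. The quantity $\min\{v^\top Hv,1\}=\min\{\|Qv\|^2-\|v\|^2,1\}$ is $2\sqrt2$-Lipschitz in $\|Qv\|$. By contraction and (6), the left side of (10) is at most
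$$\mathbb E\sup_Q\Big[2\sqrt2\sum_i\varepsilon_i\|Qv_i\|-\frac{\|Q-Q^\circ\|_{\mathsf F}^2}{\theta}\Big].$$
For a standard Gaussian vector $g$, we have $\|Qv\|=\sqrt{\pi/2}\,\mathbb E_g|\langle Qg,v\rangle|$ and $\|Q-Q^\circ\|_{\mathsf F}^2=\mathbb E_g\|(Q-Q^\circ)g\|^2$. Move the supremum inside $\mathbb E_g$ and let $h=(Q-Q^\circ)g$ range over all vectors. This gives the bound
$$\mathbb E_g\mathbb E_\varepsilon\sup_h\Big[2\sqrt\pi\sum_i\varepsilon_i|\langle Q^\circ g+h,v_i\rangle|-\frac{\|h\|^2}\theta\Big].$$
Contraction removes the absolute values, after which the term involving $Q^\circ g$ has mean zero. Maximizing over $h$ leaves $\pi\theta\,\mathbb E\|\sum_i\varepsilon_iv_i\|^2\le\pi\theta m$. ∎

Write $\Delta=\mathcal L_{\mathcal D}-\mathcal L_{\mathcal S}$.

**Lemma 4.** *Let $K>0$, and let $\mathcal C$ be a deterministic set of tuples containing $\mathbf H^\circ$. Suppose every $\mathbf H\in\mathcal C$ satisfies*
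$$\sum_{t=0}^TD(H_t,H_t^\circ)\le K,\qquad1+\mathcal L_{\mathcal D}(\mathbf H)\le V,\qquad1+\max_t\|M_t\|_{\rm op}\le B.$$
*Put $K'=\min\{K,B\}$. For $p\ge1$, with probability at least $1-e^{-p}$, both*
$$\sup_{\mathcal C}|\Delta(\mathbf H)-\Delta(\mathbf H^\circ)|\lesssim\sqrt{\frac{V(K+K'p)}{nT}}+\frac{K+p\sqrt{BK'}}{nT}$$
*and $|\Delta(\mathbf H^\circ)|\lesssim\sqrt{VBp/(nT)}+Bp/(nT)$ hold.*

*Proof.* Put $m=\lfloor n/2\rfloor$ and $N=mT\ge nT/3$. Each empirical risk is an average, over permutations of its sample, of means over $m$ disjoint pairs. By Minkowski's and Markov's inequalities, it suffices to prove the corresponding $L_p$ bounds for $N$ independent pairs, $m$ from each task.

*Expectation.* Index the pairs by $(t,i)$, with difference vectors $v_{ti}$. Let $u_{ti}=v_{ti}^\top M_tv_{ti}$ on similar pairs and $u_{ti}=0$ otherwise. Up to a term independent of $\mathbf H$, the loss equals
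$$u_{ti}-\min\{v_{ti}^\top M_tv_{ti},c_{ti}\},\qquad c_{ti}\in\{a,b\}.$$
Define
$$\mathfrak R_1=\mathbb E\sup_{\mathcal C}\sum_{t,i}\varepsilon_{ti}u_{ti},\qquad\mathfrak R_2=\mathbb E\sup_{\mathcal C}\sum_{t,i}\varepsilon_{ti}\min\{v_{ti}^\top M_tv_{ti},c_{ti}\}.$$

Since $u_{ti}\le1+\ell$, symmetrization gives $\mathbb E\sup_{\mathcal C}\sum u_{ti}\le NV+2\mathfrak R_1$. Set the vectors of dissimilar pairs to zero. Apply (9) to $H_0$ with all $N$ pairs, and to each $H_t$ with its own $m$ pairs. Summing gives
$$\mathfrak R_1\le\theta N+\frac\theta2(NV+2\mathfrak R_1)+\frac K{2\theta}.$$
Thus $\mathfrak R_1\le3\theta NV+K/\theta$ for $\theta\le1/2$.

For $u,u'\ge0$ and $c_{ti}\le1$, we have $\min\{u+u',c_{ti}\}=\min\{\min\{u,1\}+\min\{u',1\},c_{ti}\}$. Contraction removes the outer minimum. Applying (10) to each component gives $\mathfrak R_2\le2\pi\theta N+K/(2\theta)$.

Let $f_t=\ell(M_t,\cdot)-\ell(M_t^\circ,\cdot)$, and let $Z$ be the supremum over $\mathcal C$ of the absolute centered sum of these functions over the $N$ pairs. The class contains zero, so $Z$ is at most the sum of the two one-sided suprema. Symmetrization and the choice $\theta=\min\{1/2,\sqrt{K/(NV)}\}$ yield
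$$\mathbb EZ\le4(\mathfrak R_1+\mathfrak R_2)\lesssim\sqrt{NVK}+K.$$

*Deviation.* Abbreviate the two losses by $\ell,\ell^\circ\in[0,B]$. By (6), $(r_0+r_t)^2\le4K$. Hence (7) gives $f_t^2\le4K(2+(\ell+\ell^\circ)/2)$. Also $f_t^2\le B(\ell+\ell^\circ)$. Consequently,
$$|f_t|\lesssim\sqrt{BK'},\qquad\sum_{t,i}\mathbb Ef_t^2\lesssim NVK'.$$
Now (8) proves the first claim. The second follows from (8) for the single function $\ell^\circ$, whose total variance is at most $NVB$. ∎

## C Generalization and Excess Risk

**Proof of Theorem 2.** Since $\hat p\ge1$, we may assume $\beta\le c$. Condition on the samples of the other tasks. Let $F$ be $T$ times the objective in (1), and obtain $F^\circ$ from $F$ by replacing $\mathcal L_{\mathcal S_j}$ with $\mathcal L_{\mathcal D_j}$. Then $\Delta_j:=F^\circ-F$ is the generalization gap of task $j$.

Fix integers $k,l\ge1$, and put $V=2^k$, $B=2^l$ and $p=\log(e/\delta)+2\log(4kl)$. The set
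$$\mathcal K=\{\mathbf H:\ 1+\mathcal L_{\mathcal D_j}(M_j)\le V,\ \ 1+\|M_j\|_{\rm op}\le B\}$$
is closed, convex and contains zero. Let $\mathbf H^\circ$ minimize $F^\circ$ on $\mathcal K$. It does not depend on $\mathcal S_j$. Put
$$J(\mathbf H)=D(H_0,H_0^\circ)+D(H_j,H_j^\circ),\qquad\zeta=\sqrt{Vp/n}+p\sqrt B/n.$$

Apply Lemma 4 with one task to the pairs $(H_0,H_j)$. For fixed $K>0$, with probability at least $1-e^{-p}$, its bound on $|\Delta_j(\mathbf H^\circ)|$ holds and
$$Z:=\sup_{\mathbf H\in\mathcal K,\ J(\mathbf H)\le K}|\Delta_j(\mathbf H)-\Delta_j(\mathbf H^\circ)|\le C_1\big(\zeta\sqrt K+K/n\big).$$
Choose $K=(4C_1n\beta\zeta)^2$ and $c\le1/(4C_1)$. Then $Z\le K/(2n\beta)$.

On this event, suppose $\widehat{\mathbf H}\in\mathcal K$. If $J(\widehat{\mathbf H})>K$, some $\mathbf H$ on the segment from $\mathbf H^\circ$ to $\widehat{\mathbf H}$ has $J(\mathbf H)=K$. Convexity gives $F(\mathbf H)\le F(\mathbf H^\circ)$. Using (5) and $\min\{\lambda_0T,\lambda\}\ge1/(n\beta)$, we obtain
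$$\frac K{n\beta}\le F^\circ(\mathbf H)-F^\circ(\mathbf H^\circ)\le\Delta_j(\mathbf H)-\Delta_j(\mathbf H^\circ)\le\frac K{2n\beta},$$
a contradiction. Therefore $J(\widehat{\mathbf H})\le K$, and
$$|\Delta_j(\widehat{\mathbf H})|\le Z+|\Delta_j(\mathbf H^\circ)|\lesssim\beta Vp+\sqrt{\frac{VBp}n}+(1+\beta p)\frac{Bp}n.\tag{11}$$

The failure probabilities, summed over $k,l$, are at most $\delta$. Take the smallest $k,l$ with $\widehat{\mathbf H}\in\mathcal K$. Then $B\le2\widehat B$ and $V\le2(\widehat V+|\Delta_j(\widehat{\mathbf H})|)$. The loss is at most $\widehat B$, so $k\le l+1$ and $p\lesssim\hat p$. If $\beta\hat p\le c$ with $c$ small enough, (11) and the arithmetic–geometric mean inequality give $V\lesssim\widehat V+\widehat B\hat p/n$. Substituting this in (11) finishes the proof. ∎

**Proof of Theorem 3.** For all integers $i,k,l\ge1$, apply Lemma 4 to the set of all tuples satisfying its constraints with
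$$\mathbf H^\circ=0,\qquad K=2^i,\qquad V=2^k,\qquad B=2^l,\qquad p=\log(e/\delta)+2\log(4ikl).$$
Here $D(H,0)=\Phi(H)$. The total failure probability is at most $\delta$.

Given $\mathbf H$, choose the smallest admissible $i,k,l$, and put $P=1+\sum_{t\ge0}\Phi(H_t)$. Then $K\le2P$, $V\le2(1+\mathcal L_{\mathcal D}(\mathbf H))$ and $k\le l+1$. By (2) and $\|M_t\|_{\rm op}\le\|H_0\|_{\rm op}+\|H_t\|_{\rm op}$, we have $B\log B\lesssim P$. Moreover,
$$B\log i\le B\log K\le B\log B+K.$$
Thus $B\log(4ikl)\lesssim P$, and so $K+Bp\lesssim nT\,\Gamma$. Lemma 4 gives
$$|\Delta(\mathbf H)|\lesssim\sqrt{(1+\mathcal L_{\mathcal D}(\mathbf H))\Gamma}+\Gamma.$$
This implies $1+\mathcal L_{\mathcal D}(\mathbf H)\lesssim1+\mathcal L_{\mathcal S}(\mathbf H)+\Gamma$, which gives the same bound with $\mathcal L_{\mathcal S}$. ∎

**Proof of Corollary 1.** Comparison with zero gives $\mathcal L_{\mathcal S}(\widehat{\mathbf H})+\mathcal R(\widehat{\mathbf H})\le1$. In particular, the outputs are bounded. By Theorem 1 we may average Lemma 1 over the tasks, obtaining $\mathbb E\Delta(\widehat{\mathbf H})\le24\beta$. For fixed $\mathbf H$, optimality gives $\mathbb E\mathcal L_{\mathcal S}(\widehat{\mathbf H})\le\mathcal L_{\mathcal D}(\mathbf H)+\mathcal R(\mathbf H)$. This proves (3).

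The stated parameters give $\beta=\rho/\sqrt{24}\le1/8$ and $\mathcal R(\mathbf H^*)\le\sqrt{24}\rho$. Since $2\sqrt{24}\le10$, (4) follows.

For the last claim, put $\eta=\rho\sqrt{\log(e/\delta)}\le1$. We may assume $\mathcal L_{\mathcal D}(\mathbf H^*)\le1$, since otherwise zero is a better comparator. With $P$ as in the preceding proof, every tuple satisfies
$$\Gamma\lesssim\frac{P\log(e/\delta)}{nT}\le\Big(\frac1{nT}+\beta\mathcal R(\mathbf H)\Big)\log\frac e\delta\lesssim\eta^2+\eta\mathcal R(\mathbf H).$$
Also $\mathcal R(\mathbf H^*)\lesssim\eta$. Theorem 3 therefore gives $|\Delta(\mathbf H^*)|\lesssim\eta$ and
$$|\Delta(\widehat{\mathbf H})|\le C\sqrt{\eta^2+\eta\mathcal R(\widehat{\mathbf H})}\le\mathcal R(\widehat{\mathbf H})+C'\eta.$$
Combining these inequalities with the optimality of $\widehat{\mathbf H}$ proves the claim. ∎

## D Lower Bounds

**Proof of Theorem 4.** We first treat one task with $N$ examples. Let $G$ have nonzero eigenvalues $\mu_1,\dots,\mu_\iota$, where $1\le\iota\le N$. The case $G=0$ contributes nothing to the bound. The construction hides each eigenvalue in one coordinate of its own block.

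*Step 1: the distributions.* For $1\le r\le\iota$, define
$$h_r=\min\Big\{\frac{\mu_r}{64},1\Big\},\qquad\alpha_r^2=\frac{h_r}{\mu_r},\qquad k_r=\Big\lceil\frac1{8\alpha_r^2}\Big\rceil,\qquad E_r=h_r^2k_r\log k_r.$$
Then $\alpha_r\le1/8$, $k_r\ge8$ and $k_r\alpha_r^2\in[1/8,9/64]$. Considering $\mu_r\le64$ and $\mu_r>64$ separately shows that $E:=\sum_rE_r\ge c\,\Phi(G)$. Set
$$p_0=\frac78,\qquad p_r=\frac{E_r}{8E},\qquad\eta_r=\min\Big\{1,\sqrt{\frac{k_r\log k_r}{Np_r}}\Big\}.$$

Take orthonormal vectors $e_0$ and $e_{ri}$, $1\le i\le k_r$. The unknown parameter is $\vartheta=(\vartheta_r)$, with $\vartheta_r\in\{1,\dots,k_r\}$. Define two independent symmetric random vectors, with all signs independent and uniform.

- The vector $\xi$ equals $\pm e_{ri}/4$ with total probability $\frac{p_r}{k_r}(1-\eta_r\mathbf 1\{i=\vartheta_r\})$ for each $(r,i)$. It is zero otherwise.
- The vector $\chi$ equals $\pm e_0/8$ with probability $p_0$. With probability $p_r$, it equals $\pm\frac{\sqrt{1-h_r}}8e_0+\alpha_r\sum_i\pm e_{ri}$.

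An example $(x,y)$ equals $(0,1)$, $(\xi,1)$ or $(\chi,2)$ with probabilities $3/4$, $1/8$ and $1/8$. All inputs have norm at most $1/2$. Expanding over the types of pairs, the risk $L$ satisfies
$$32L(M)=7\,\mathbb E\xi^\top M\xi+\mathbb E\chi^\top M\chi+6\,\mathbb E[1-\chi^\top M\chi]_++\mathbb E[1-d_M^2(\chi,\xi)]_+.\tag{12}$$

Let
$$M^*=64e_0e_0^\top+\sum_r\mu_re_{r\vartheta_r}e_{r\vartheta_r}^\top.$$
Then $\chi^\top M^*\chi=1$ always. Every coordinate of $\chi$ has magnitude at most $1/8$, so subtracting $\xi$ cannot decrease the magnitude of any coordinate. Since $M^*$ is diagonal, both hinge terms in (12) vanish at $M^*$.

*Step 2: small excess risk identifies $\vartheta$.* For any $M\succeq0$, put
$$m_{ri}=\alpha_r^2e_{ri}^\top Me_{ri},\qquad m_r=\sum_im_{ri},\qquad u_0=\frac{e_0^\top Me_0}{64}-1,\qquad u_r=(1-h_r)u_0+m_r-h_r.$$
Conditionally on component $r\ge0$, the mean of $\chi^\top M\chi$ is $1+u_r$. Let $\gamma_r=7/(16k_r\alpha_r^2)\in[3,7/2]$, and write $u^\pm$ for positive and negative parts. Dropping the last term of (12) and applying Jensen's inequality gives
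$$32(L(M)-L(M^*))\ge\sum_{r\ge0}p_r(u_r^++5u_r^-)+\sum_{r\ge1}p_r\gamma_r\big[(1-\eta_r)(m_r-h_r)+\eta_r(m_r-m_{r\vartheta_r})\big].$$
We have $\gamma_r(1-\eta_r)(m_r-h_r)\ge-\frac72(u_r^-+u_0^+)$ and $|m_r-h_r|\le|u_r|+|u_0|$. Since $p_0=7\sum_{r\ge1}p_r$, it follows that
$$32(L(M)-L(M^*))\ge\sum_{r\ge1}p_r\big[|m_r-h_r|+3\eta_r(m_r-m_{r\vartheta_r})\big].$$
In particular, $M^*$ minimizes $L$.

Let $\hat\vartheta_r$ maximize $m_{ri}$ over $i$. If $\hat\vartheta_r\ne\vartheta_r$, then $m_r-m_{r\vartheta_r}\ge m_r/2$, so the bracket is at least $\eta_rh_r$. Hence
$$L(M)-L(M^*)\ge\frac1{32}\sum_{r\ge1}p_r\eta_rh_r\mathbf 1\{\hat\vartheta_r\ne\vartheta_r\}.\tag{13}$$

*Step 3: $\vartheta$ cannot be identified.* Draw the $\vartheta_r$ independently and uniformly, and condition on all except $\vartheta_r$. As a reference law for one example, use the one with $\eta_r$ replaced by zero. The true law moves a fraction $\eta_r$ of the mass $\pi_r=p_r/(8k_r)$ to the atom $(0,1)$, whose reference mass is at least $3/4$. Therefore
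$$\mathrm{KL}\le\chi^2\text{-divergence}\le\eta_r^2\pi_r+\tfrac43\eta_r^2\pi_r^2\le\frac{\eta_r^2p_r}{4k_r}.$$
The conditional mutual information between $\vartheta_r$ and the sample is thus at most $\frac14\log k_r$. Fano's inequality gives
$$\Pr\{\hat\vartheta_r\ne\vartheta_r\}\ge1-\frac14-\frac{\log2}{\log k_r}\ge\frac13.$$

Put $\nu=\min\{1,\sqrt{E/N}\}$. Then $\eta_rh_r=\min\{h_r,\sqrt{8E/N}\}\ge\min\{h_r,\nu\}$. A block with $h_r<\nu/6$ has $k_r=8$ and $E_r\le17\nu^2/36<E/(2N)$. There are at most $N$ blocks, so the blocks with $h_r\ge\nu/6$ have total $p_r$ at least $1/16$. Thus $\sum_rp_r\eta_rh_r\ge\nu/96$. By (13), the expected excess risk is at least
$$c\min\big\{1,\sqrt{\Phi(G)/N}\big\}.\tag{14}$$

*Step 4: several tasks.* Use a space containing $e_0$ and disjoint sets of blocks for $G_0$ and $G_1$. Let $H_0^*$ consist of $64e_0e_0^\top$ and the hidden eigenvalues of $G_0$. Let $H_t^*$ consist of the hidden eigenvalues of $G_1$.

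In the first family, all tasks have the same distribution, built from $G_0$ with $N=nT$. In the second, they are built from $G_1$ with $N=n$ and independent parameters, so the other tasks carry no information about the parameter of a given task. In each family, the unused blocks do not affect the loss.

Apply (14) to the family with the larger bound. The maximum of two terms is at least half their sum, and some parameter value attains at least the average excess risk. ∎

**Proof of Theorem 5(i).** Take orthonormal vectors $e_1,\dots,e_k$ and unit vectors $\omega_t$ orthogonal to them. The $\omega_t$ are orthonormal in the first case and all equal in the second. In task $t$, draw $y$ uniformly from $\{1,\dots,k\}$ and put
$$x=\pm\frac{\omega_t}{2\sqrt\mu}+\frac{e_y}4,$$
with an independent uniform sign. Under $M_t^*=\mu\omega_t\omega_t^\top$, the squared distance of a pair is uniform on $\{0,1\}$ and independent of the labels. So $\mathcal L_{\mathcal D_t}(M_t^*)=1/2$.

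For large $k$, all $nT$ training labels are distinct with probability at least $0.9$. On this event, let $\Pi_t$ project onto the span of the $e_y$ observed in task $t$. Both $(8\sum_t\Pi_t,0,\dots,0)$ and $(0,8\Pi_1,\dots,8\Pi_T)$ have zero training loss. Comparing the Frobenius solution with these tuples gives, for all $\lambda_0,\lambda>0$,
$$\|\widehat H_0\|_{\mathsf F}\le8\sqrt{nT},\qquad\frac1T\sum_{t\ge1}\|\widehat H_t\|_{\mathsf F}\le8\sqrt n.$$
By Cauchy–Schwarz, $\frac1T\sum_t\omega_t^\top\widehat M_t\omega_t$ is at most $16\sqrt n$ in the first case and $16\sqrt{nT}$ in the second. In both cases it is at most $\mu/4$.

For every $M\succeq0$,
$$\mathcal L_{\mathcal D_t}(M)\ge\Pr\{y\ne y'\}-\mathbb Ed_M^2\ge1-\frac1k-\frac{\omega_t^\top M\omega_t}{2\mu}-\frac{\|M\|_{\mathsf F}}{8\sqrt k}.$$
The average risk is therefore at least $\frac78-\frac1k-2\sqrt{nT/k}$, which exceeds $3/4$ for large $k$. ∎

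**Proof of Theorem 5(ii).** Let $P$ be uniform on $(0,1)$ and $(\mu^{-1/2},2)$. Its risk is $\frac12[1-M/\mu]_+$, so the assumption forces $\mathbb E_P\widehat M\ge\mu/2$.

Let $Q=(1-\epsilon)P+\epsilon\delta_{(1,1)}$ with $\epsilon=6/\mu\le1/2$. Its risk is at least $\epsilon(1-\epsilon)M\ge3M/\mu$, and its risk at zero is at most $1/2$. Hence $\mathbb E_Q\widehat M\le\mu/4$.

Samples from $P$ and $Q$ can be coupled to differ in $6n/\mu$ positions on average. The loss on the pair $((0,1),(1,1))$ equals $M$. A uniform stability coefficient $\gamma$ must therefore satisfy $\mu/4\le6\gamma n/\mu$. ∎
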